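# An Analysis of Gaussian Turbo Decoding with Arbitrary Initial Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Gaussian model, the variances produced by the turbo decoding algorithm (TDA) converge from every Gaussian initialization. We determine, up to a constant factor, how weak the channels must be to guarantee convergence from *every* initialization. In dimension $n$, a signal-to-noise ratio of at most $2/\sqrt n$ suffices. For large $n$, there are models with ratio $O(1/\sqrt n)$ in which suitable Gaussian mixtures, used as initial densities, give exact means at every iteration and exponentially growing variances. We also construct a model with a single non-Gaussian observation in which the TDA, started from the prior, escapes to infinity on an open set of observations.

## 1 Introduction

Iterative inference algorithms are hard to analyze because their iterates are densities. Gaussian models offer a way around this difficulty, since Gaussian iterates stay Gaussian. Rusmevichientong and Van Roy [9, 10] took this route for the TDA. They showed that its covariance matrices approach a limit that does not depend on the Gaussian initialization, and that its Gaussian fixed point has the correct mean. They closed [9] by asking about other classes of densities.

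Later work has extended the Gaussian analysis considerably. Weiss and Freeman [12] and Malioutov, Johnson, and Willsky [5] treat general pairwise models. Moallemi and Van Roy [6] prove convergence for convex pairwise decompositions and a wide class of quadratic initial messages, and leave larger factors open. Du et al. [2] prove convergence of covariances for general linear Gaussian models. The messages in these works are Gaussian. Yates et al. [13] argue that non-Gaussian beliefs become Gaussian through a central limit effect, assuming shift-invariant pairwise factors and, on loopy graphs, nearly Gaussian messages. One might therefore expect weak Gaussian channels to erase the shape of any initial density.

In this paper, we show that they need not. Let $s$ be the signal-to-noise ratio, defined in Section 2.

- For log-concave initial densities, $s<1$ guarantees convergence. For arbitrary ones, $s\le2/\sqrt n$ does (Theorem 1).
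- The order $n^{-1/2}$ is optimal (Theorem 2, our main result). In our examples, Gaussian perturbations of the mean shrink by a factor $O(n^{-1/2})$ per iteration, while a bimodal start makes the variance grow like $25^k$. For infinitely many $n$, exponential growth occurs on an open set of models.
- At any prescribed $s>0$, there is a model in which one observation of unknown sign causes divergence from the standard initialization, whenever that observation is large enough (Theorem 3).

Several ideas come from elsewhere. The contraction behind Theorem 1 is of the kind used for discrete variables by Mooij and Kappen [7]. Our examples produce long-range order among mixture components, as in Dyson's hierarchical ferromagnet [3]. The main construction stores patterns by a version of the projection rule for associative memories [4]. It needs a robust form of the fact, studied by Odlyzko [8], that random sign vectors span no other sign vectors.

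Section 2 defines the algorithm. Section 3 treats Gaussian models, and Section 4 treats the model with an unknown sign. Section 5 discusses what remains open.

## 2 The Algorithm and Its Gaussian Fixed Point

Let $x\in\Re^n$ have prior $p_0\sim N(0,I)$. For $a=1,2$, we observe $y_a=C_ax+w_a$, with independent standard Gaussian noises $w_a$. Let $\ell_a(x)$ be the likelihood of $y_a$, and put
$$J_a=C_a^TC_a,\qquad s=\max_a\|J_a\|.$$
For a density $g=\prod_jg_j$, the turbo operators of [9] are
$$(F_ag)(x)\propto p_0(x)\prod_{i=1}^n\int\ell_a(x)\prod_{j\ne i}g_j(x_j)\,dx_j.\tag{1}$$
An *initialization* is any pair $q_1^{(0)},q_2^{(0)}$ of densities that factor. The TDA sets $q_1^{(k+1)}=F_1q_2^{(k)}$ and $q_2^{(k+1)}=F_2q_1^{(k)}$. Its *output* is the density proportional to $q_1^{(k)}q_2^{(k)}/p_0$. We call the $2n$ factors of $q_1^{(k)}$ and $q_2^{(k)}$ *messages*.

We recall the Gaussian theory of [9]. If $g$ is Gaussian with diagonal precision $\Lambda$, the $i$th precision of $F_ag$ is
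$$1+\min\Big\{x^TJ_ax+\sum_{j\ne i}\Lambda_{jj}x_j^2:\ x_i=1\Big\}\in[1,1+s].$$
If two inputs agree within a factor $1+\delta$, their images agree within a factor $1+\delta s/(1+s)$. The precisions of every Gaussian run therefore converge geometrically to the same limits $\Lambda_1,\Lambda_2$, which depend continuously on $(J_1,J_2)$. The matrices $(J_1+\Lambda_2)^{-1}$ and $(J_2+\Lambda_1)^{-1}$ both have diagonal $V=(\Lambda_1+\Lambda_2-I)^{-1}$.

Let $\mu$ be the posterior mean. Let $q_1^*,q_2^*$ be the Gaussian densities with precisions $\Lambda_1,\Lambda_2$ for which $\ell_2q_1^*$ and $\ell_1q_2^*$ have mode $\mu$. They form a fixed point with output $N(\mu,V)$. We say that the TDA *converges* if its output tends to $N(\mu,V)$ in total variation, in mean, and in variance.

Put $z=V^{-1/2}(x-\mu)$. Under the density proportional to $\ell_aq^*_{3-a}$, we have $z\sim N(0,I+X_a)$, where $X_a$ is symmetric with zero diagonal. Write each message as its fixed-point value times a function $u_j(z_j)$. Then (1) becomes
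$$u_i^+(z)\propto E\Big[\prod_{j\ne i}u_j(Z_j)\,\Big|\,Z_i=z\Big],\qquad Z\sim N(0,I+X_a).\tag{2}$$

**Lemma 1**
(a) *We have $\|X_a\|\le s$, and each row of $X_a$ has Euclidean norm at most $s/2$.*
(b) *Any symmetric $X_1,X_2$ with zero diagonals and norms less than $\epsilon<1$ arise from a model with positive definite $J_1,J_2$ and $s\le2\epsilon/(1-\epsilon)^2$.*

*Proof:* (a) With $\Lambda=\Lambda_{3-a}$, the matrix $I+X_a$ is the correlation matrix of $\Gamma=(I+\Lambda^{-1/2}J_a\Lambda^{-1/2})^{-1}$. The eigenvalues and diagonal entries of $\Gamma$ lie in $[1/(1+s),1]$, which gives the first claim. The second follows because $\Gamma$ is within $s/(2+2s)$ in norm of a multiple of $I$.

(b) Take $\Lambda_1=\Lambda_2=I/(1-\epsilon)$, $V=\frac{1-\epsilon}{1+\epsilon}I$, and $J_a=V^{-1}(I+X_a)^{-1}-\Lambda_1$. ∎

## 3 The Gaussian Case

The following two theorems locate the threshold.

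**Theorem 1**
(a) *If $s\le2/\sqrt n$, the TDA converges from every initialization.*
(b) *If the initial densities are log-concave, the output covariance tends to $V$. If in addition $s<1$, the TDA converges.*

**Theorem 2** *There is an absolute constant $C$ such that, for all large $n$, some model with $s\le C/\sqrt n$ has the following property. For every value of the observations, there is an initialization, each of whose messages is a mixture of at most two Gaussians, for which*

- *the output has mean $\mu$ at every iteration, and*
- *the largest output variance at iteration $k$ is of order $\lambda^{2k}$, where $\lambda>4$.*

*If $n$ is six times a large power of two, this holds for a nonempty open set of pairs $(J_1,J_2)$.*

### 3.1 Convergence Analysis

After one iteration, every message is a standard Gaussian density times a smooth positive function that is bounded together with its derivative. This justifies the differentiations and integrations by parts below. Let $\psi_j=(\log u_j)'$. Let $E_z$ denote expectation under the law of $Z$ given $Z_i=z$, reweighted by $\prod_{j\ne i}u_j(Z_j)$. In this subsection, constants $C$ may depend on the model.

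**Lemma 2** *With $X=X_a$, we have $\psi_i^+(z)=\sum_jX_{ij}E_z\psi_j(Z_j)$. If $|\psi_j(t)|\le L+\delta|t|$ for all $j$ and $t$, and $\delta$ is small enough, then*
$$E_z|Z_j|\le|z|+C(1+L+\delta|z|).$$

*Proof:* Write $Z_j=X_{ij}z+\xi_j$ for $j\ne i$. Before reweighting, $\xi$ is a centered Gaussian vector whose precision $S$ does not depend on $z$. Differentiating (2) gives the identity. Integration by parts gives
$$E_z\,\xi^TS\xi=n-1+\sum_jE_z\,\xi_j\psi_j(Z_j)\le n+\sqrt n\,(L+\delta|z|)E_z|\xi|+\delta E_z|\xi|^2.$$
The bound follows because $S$ is positive definite and $|X_{ij}|\le1$. ∎

*Proof of Theorem 1:* (a) After one iteration, each message lies between positive multiples of two Gaussian densities. The integrals in (1) are monotone in $g$, so all later messages lie between multiples of the messages of two Gaussian runs. The precisions of these runs converge. Hence, for any $\delta\in(0,1)$, there are an iteration and a finite $K$ for which
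$$|\log u_j(z)|\le K+\delta^2z^2\quad\text{for all }j.$$

Each integral in (1) is $e^{-(J_a)_{ii}x_i^2/2}$ times a Laplace transform, so $(\log u_j)''\ge-C$ at every iteration after the start. Thus
$$t\psi_j(z)\le\log u_j(z+t)-\log u_j(z)+Ct^2/2.$$
Taking $t=\pm\delta(1+|z|)$ gives $|\psi_j(z)|\le L+C\delta|z|$ for some finite $L$. We may therefore assume the hypothesis of Lemma 2, with $\delta$ as small as we like.

By Lemma 1(a), the absolute row sums of $X_a$ are at most $\theta=s\sqrt{n-1}/2<1$. By Lemma 2, one iteration replaces $(L,\delta)$ by
$$\big(\theta(1+C\delta)L+C\delta,\ \ \theta(1+C\delta)\delta\big).$$
Both numbers tend to zero. Each output marginal is proportional to $e^{-z^2/2}$ times two of the functions $u_j$, so dominated convergence completes the proof.

(b) We use the following form of [1, Theorem 4.3]. If a function is a Gaussian density times a log-concave (respectively, log-convex) function, then each marginal is the Gaussian marginal times a function of the same kind.

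By Prékopa's theorem and the Laplace representation above, after one iteration the negative logarithm of each message has second derivative in $[1,1+s]$. By induction, this derivative stays between the precisions of two Gaussian runs. Hence $\sup|\psi_j'|\le\delta_k\to0$. The Cramér–Rao and Brascamp–Lieb inequalities then place each output variance of $z$ between $(1+2\delta_k)^{-1}$ and $(1-2\delta_k)^{-1}$ for large $k$.

Finally, Lemmas 1 and 2 show that the vector $c=(\psi_j(0))_j$ satisfies $|c^+|\le s|c|+C\delta_k(1+|c|)$ for large $k$. If $s<1$, then $c\to0$, and dominated convergence applies again. ∎

### 3.2 Divergence Analysis

The idea behind Theorem 2 is that a linear form with small Euclidean norm can have a large absolute sum. Such a form shrinks typical values but amplifies rare ones. We arrange for the rare values produced by one iteration to be the values that the next iteration favors.

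#### 3.2.1 Preliminary Lemmas

To *tilt* a law by $e^f$ means to multiply it by $e^f$ and normalize. We say that a message has *mixing law* $\nu$ if
$$u(z)\propto\int e^{hz-h^2/2}\,\nu(dh).$$
All our mixing laws have finite support.

**Lemma 3** *Suppose that in (2) the vector $Z$ has law $N(c,P)$, and that each $u_j$ has mixing law $\nu_j$. Put $h_i=0$ and*
$$L_i(h)=\frac{(Ph)_i}{P_{ii}},\qquad E_i(h)=\tfrac12h^T(P-I)h+\tfrac12(1-P_{ii})L_i(h)^2+c^Th-c_iL_i(h).$$
*Then the mixing law of $u_i^+$ is the law of $L_i(h)$ under $\prod_{j\ne i}\nu_j$ tilted by $e^{E_i}$.*

*Proof:* Gaussian conditioning gives $E[e^{h^TZ-|h|^2/2}\mid Z_i=z]=e^{L_iz-L_i^2/2}e^{E_i}$. Integrate over $h$. ∎

In this section $c=0$ and $P=I+X_a$, so $L_i(h)=(X_ah)_i$ and $E_i(h)=\frac12h^TX_ah$. Let $i$ now index all $2n$ messages. The *parents* of $i$ are the $n-1$ messages from which it is computed.

A *certificate* consists of a number $\lambda>1$ with $\lambda\|X_a\|^2<1$ for $a=1,2$, together with the following data for each message $i$:

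- an amplitude $b_i>0$;
- a compact interval $\mathcal C_i\subset[0,\infty)$;
- a target vector $t^{(i)}$, whose coordinate at each parent $j$ is $\pm b_j$.

Put
$$U_j(t)=\max_{c\in\mathcal C_j}c\,(t^2-b_j^2),\qquad \Phi_{i,c}(t)=E_i(t)+cL_i(t)^2-\sum_jU_j(t_j),$$
where the sum is over the parents of $i$. Let $B_{ij}$ be the coefficient of $t_j$ in $L_i$ times the sign of $t_j^{(i)}$. We require two conditions.

**(C1)** $Bb=\lambda b$, and the powers of $B/\lambda$ are bounded.

**(C2)** There is a $c_*>0$ such that, for all $i$, all $c\in\mathcal C_i$, and all $t$,
$$\Phi_{i,c}(t)\le\Phi_{i,c}(t^{(i)})-c_*(d+d^2),\qquad d=\operatorname{dist}(t,\{\pm t^{(i)}\}).$$

**Lemma 4** *Given a certificate, let each initial mixing law be uniform on $\{\pm A_0b_i\}$. If $A_0$ is large enough, then for all $k$, $i$, and $c\in\mathcal C_i$, the second moment of $\nu_i^{(k)}$ tilted by $e^{ch^2}$ is within a factor of two of $(A_0\lambda^kb_i)^2$.*

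*Proof:* All mixing laws are even. We choose a small $r$, then a much smaller $\eta$, and then a large $A_0$. Constants may depend on the certificate but not on $k$.

At iteration $k$, put $A=A_0\lambda^k$, $t_j=h_j/A$, and $y_j=t_j^2$. Let $m_j(c)$ and $v_j(c)$ be the mean and variance of $y_j$ under $\nu_j$ tilted by $e^{ch^2}$. We prove by induction that
$$v_j(c)\le b_j^2A^{-3},\qquad|m_j(c)-b_j^2|\le\eta\qquad(c\in\mathcal C_j).\tag{3}$$
This holds at $k=0$. Since $m_j'=A^2v_j$, it implies that $m_j$ varies by $O(1/A)$ over $\mathcal C_j$.

*A product approximation.* Fix $i$ and $c\in\mathcal C_i$. By Lemma 3, we must study the law $Q$ obtained by tilting $\prod_j\nu_j$ by $\exp\big(A^2[E_i(t)+cL_i(t)^2]\big)$.

Let $\Psi(y)$ denote $E_i+cL_i^2$ as a function of $y$ on the orthant of $t^{(i)}$. By (C2), at $y=(b_j^2)_j$ the derivative $\partial_j\Psi$ lies inside $\mathcal C_j$, at a distance from the endpoints that is bounded below. Brouwer's theorem therefore gives numbers $c_j$, also bounded away from the endpoints, such that
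$$c_j=\partial_j\Psi(m),\qquad m=(m_j(c_j))_j.$$
Let $Q_0$ be the product of the laws $\nu_j$ tilted by $e^{c_jh^2}$. Then $Q$ is $Q_0$ tilted by $e^{A^2R}$, where
$$R=E_i+cL_i^2-\Psi(m)-\sum_jc_j(y_j-m_j).$$

By (3), whenever $c_j+\tau\in\mathcal C_j$,
$$E_{Q_0}\,e^{\tau A^2(y_j-m_j)}\le e^{C\tau^2A}.\tag{4}$$
Put $w=|y-m|$. Chernoff's bound shows that $\xi=\min(A^3w^2,A^2w)$ has exponential tails under $Q_0$, uniformly in $A$. In particular, every moment of $A^{3/2}w$ is bounded.

*Far points.* Call $t$ *near* if $w\le r$ and $t$ has the signs of $\pm t^{(i)}$, and *far* otherwise. Far points have $d\ge r/C$. By (C2),
$$R\le\sum_j\max_{c'\in\mathcal C_j}(c'-c_j)(y_j-m_j)-c_*d+O(\eta).$$
Each maximum is attained at an endpoint, so (4) gives
$$E_{Q_0}\big[(1+|t|^4)\,e^{A^2R};\ \text{far}\big]\le e^{-c_1A^2}$$
for some $c_1>0$. Far points will therefore be negligible in the moments below.

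*Near points.* Here $|A^2R|\le CA^2w^2\le Cr\xi$. Under $Q_0$, given $y$ with $w\le r$, the signs are uniform. Hence the near points have total weight bounded below. Moreover, the law of $y$ under $Q(\cdot\mid\text{near})$ has a density with respect to its law under $Q_0$ that is within $O(r)+o(1)$ of $1$ in $L^2$, as $A\to\infty$.

At near points, the new variable is $y_i^+=f(y)$, where $f(y)=(B\sqrt y)_i^2/\lambda^2$. We have
$$\partial_jf(m)=\frac{b_iB_{ij}}{\lambda b_j}+O(\eta).$$
Expand $f$ about $m$, and use independence under $Q_0$ for the linear term. This yields
$$A^3E_Q\big(y_i^+-f(m)\big)^2\le\frac{b_i^2}{\lambda^2}\sum_jB_{ij}^2+O(r)+o(1).$$
Since $\lambda\sum_jB_{ij}^2<1$, the right side is less than $b_i^2/\lambda^3$. This is the first part of (3) at iteration $k+1$.

The same estimate gives $E_Qy_i^+=f(m)+O(A^{-3/2})$. Thus the vector $\hat b_j=m_j(\min\mathcal C_j)^{1/2}$ satisfies
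$$\hat b^{(k+1)}=(B/\lambda)\,\hat b^{(k)}+O(A_0^{-1}\lambda^{-k}),\qquad\hat b^{(0)}=b.$$
By (C1), $\hat b^{(k+1)}=b+O(1/A_0)$ uniformly in $k$. This gives the second part of (3). ∎

The next lemma supplies the targets. Let $N$ and $1/\alpha$ be powers of two, and let $M=\alpha N$. Let $w^1,\dots,w^M\in\{\pm1\}^N$ be distinct rows of a Hadamard matrix. For a vector $e$, write $\rho(e)=|e|_1+|e|^2$.

**Lemma 5** *There are absolute constants $\alpha_0,c_0>0$ such that, if $\alpha\le\alpha_0$ and $N$ is large, some $r^1,\dots,r^M\in\{\pm1\}^N$ have the following property. Let $\zeta^{p,\sigma}=(r^p,w^p,\sigma\mathbf 1)\in\Re^{3N}$ for $\sigma=\pm1$, and let $\Pi$ project orthogonally onto their span. Then $\Pi_{jj}\le\alpha$ for all $j$, and every $x\in\Re^{3N}$ satisfies*
$$\sum_j|x_j^2-1|+|(I-\Pi)x|^2\ \ge\ c_0\min_{p,\sigma,\pm}\rho(x\mp\zeta^{p,\sigma}).\tag{5}$$

*Proof:* The matrix with columns $(r^p,w^p)$ has Gram matrix at least $NI$ and rows of squared norm $M$. On the third block, $\Pi_{jj}=1/N$. This proves $\Pi_{jj}\le\alpha$.

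Let $R$ be a random $N\times M$ sign matrix, with columns $r^p$. For a unit vector $t$, let $S_t$ denote one entry of $Rt$. Fix a small absolute constant $\eta$. Apply Bernstein's inequality and a union bound over a net of size $e^{C(\eta)M}$, as in [11, Chapter 4]. For small $\alpha$, this gives an $R$ such that
$$\Big|\frac1N\sum_j\phi((Rt)_j)-E\phi(S_t)\Big|\le\eta$$
for all unit $t$ and for $\phi(z)=z^2$, $|z|$, and $\min(z^2,16)$.

Let $\chi\in\{\pm1\}^N$ have distance $D$ from the range of $R$. We claim that $|\chi\mp r^p|\le CD$ for some $p$ and some sign. This is clear if $D>\eta\sqrt N$.

Otherwise, let $t$ be the unit vector along the coefficient vector of the projection of $\chi$. Then $E|S_t|\ge1-O(\eta)$, so $E|S_t^2-1|=O(\eta^{1/2})$. The moments of $S_t$ are bounded by absolute constants, so the Cauchy–Schwarz inequality gives
$$2\Big(1-\sum_pt_p^4\Big)=E(S_t^2-1)^2=O(\eta^{1/4}).$$
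Thus $t$ is within $O(\eta^{1/8})$ of a signed coordinate vector, and some $e=\chi\mp r^p$ has only $O(\eta^{1/4})N$ nonzero entries.

Since $ES_t^4\le3$, we have $E\min(S_t^2,16)\ge61/64$ for every unit $t$. Every vector in the range of $R$ therefore has at most a quarter of its squared norm on the support of $e$. Hence $D\ge|e|/2$, which proves the claim.

Now let $\Delta^2$ be the left side of (5), and write $\Pi x=(Rt,\sum_pt_pw^p,\tau\mathbf 1)$. Note that $x$ is within $\Delta$ of its sign vector. Applying the claim to the first block shows that $t$ is within $C\Delta/\sqrt N$ of a signed coordinate vector. The third block shows that $|\tau|$ is within $C\Delta/\sqrt N$ of $1$. So some $e=x\mp\zeta^{p,\sigma}$ has $|e|\le C\Delta$. Finally, $|e_j|\le|x_j^2-1|+e_j^2$ for every $j$, so $\rho(e)\le C\Delta^2$. ∎

#### 3.2.2 Proof of Theorem 2

We fix a small $\alpha$ and let $N\to\infty$. The constants $C$, and those implicit in $O(\alpha\beta)$, are absolute. Other asymptotic notation refers to fixed $\alpha$. Put
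$$n=6N,\qquad\lambda=5,\qquad\beta=N^{-1/2},\qquad b_0=\beta/\lambda,\qquad\vartheta=N^{-3/4}.$$

*The model.* We take
$$X_1=\begin{pmatrix}F&W^T\\W&0\end{pmatrix},\qquad X_2=\begin{pmatrix}0&W\\W^T&F\end{pmatrix},$$
with blocks of size $3N$. Each channel reads a pair $(x,g)$ and produces *forward* values $Wx$ and *backward* values $Fx+W^Tg$. The other channel reads these as its $x$ and its $g$, respectively. The channels are thus relabelings of each other, and it suffices to examine $X_1$.

Partition the rows of $W$ into $M$ groups of sizes $m_1=3/\alpha+2$, $m_2=3/\alpha-2$, and $m_p=3/\alpha$ for $p\ge3$. Let $p(o)$ be the group of row $o$. Choose signs $v_o$ that sum to zero on each group. Row $o$ of $W$ is
$$\frac1N\big(0,\ (\lambda-\vartheta v_o)\,w^{p(o)},\ \vartheta v_o\mathbf 1\big).$$
The entries of $W$ are $O(1/N)$, and orthogonality of the $w^p$ gives $\|W\|=O(N^{-1/2})$. Also,
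$$(W\zeta^{p,\sigma})_o=(\lambda-\vartheta v_o)\,1_{\{p(o)=p\}}+\sigma\vartheta v_o.\tag{6}$$

Let $g^{p,\sigma}=b_0\operatorname{sign}(W\zeta^{p,\sigma})$. We call $t^{p,\sigma}=(\zeta^{p,\sigma},g^{p,\sigma})$ and its negative *candidates*. Since $v$ sums to zero on each group,
$$|W^Tg^{p,\sigma}|_\infty\le b_0(\lambda m_p/N+3\vartheta)=o(\beta).$$

Put $F=D-Q+K$, with the three matrices defined as follows.

- $K$ is the symmetric matrix with $\frac12x^TKx=\beta N^{-2}(\sum_pw^p\cdot x^{[2]})(\mathbf 1\cdot x^{[3]})$, where $x^{[2]},x^{[3]}$ are the last two blocks of $x$. This form equals $\sigma\beta$ at $\zeta^{p,\sigma}$. We have $|K\zeta^{p,\sigma}|_\infty\le\alpha\beta$ and $\|K\|=o(\beta)$.
- $D$ is diagonal, with $D_{jj}=\beta-\zeta_j^{1,+}(K\zeta^{1,+}+W^Tg^{1,+})_j=\beta+O(\alpha\beta)$.
- $Q=(I-\Pi)\Gamma(I-\Pi)$, where the diagonal matrix $\Gamma$ is chosen so that $Q_{jj}=D_{jj}$.

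The equations for $\Gamma$ have coefficients $((I-\Pi)_{jl})^2$. This matrix is within $3\alpha$ of $I$ in the maximum row sum norm, so $\Gamma$ exists and has entries in $[\beta/2,2\beta]$. It follows that $F$ has zero diagonal and that $Q\succeq\frac\beta2(I-\Pi)$. The columns of $\Pi$ have norm at most $\sqrt\alpha$, so the rows of $F$ have norm at most $5\beta\sqrt\alpha$.

We have $\|X_a\|=O(N^{-1/2})$. Lemma 1(b) therefore gives a model with $s=O(n^{-1/2})$.

*The certificate.* The data are as follows. In each target, the message's own coordinate is deleted.

| Message | Amplitude | Interval | Target |
|---|---|---|---|
| forward, row $o$ | $1$ | $[\beta/4,\,3\beta/4]$ | $t^{p(o),+}$ |
| backward, row $j$ | $b_0$ | $[0,\,\lambda/b_0]$ | $\zeta_j^{1,+}\,t^{1,+}$ |

*Verification of (C1).* By (6) and the choice of $D$, the forward and backward values at the targets are $\lambda$ and $\beta=\lambda b_0$. So $Bb=\lambda b$.

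List the forward messages of each channel first. Then $B=\left(\begin{smallmatrix}0&B_0\\B_0&0\end{smallmatrix}\right)$, with $B_0$ block triangular. Its backward diagonal block has norm $\|W\|=o(1)$. Its forward diagonal block is
$$\lambda\mathbf 1\pi_2^T+\vartheta v(\pi_3-\pi_2)^T,$$
where $\pi_l$ is the uniform probability vector on block $l$. This block has the simple eigenvalue $\lambda$, and its other eigenvalues have modulus at most $2\vartheta$. Hence $\pm\lambda$ are simple eigenvalues of $B$, and all the others are $o(1)$.

*The candidates are sharp local maxima.* Define, with no coordinate deleted,
$$\Phi(x,g)=\tfrac12x^TFx+g^TWx-\sum_jU_j(x_j)-\sum_oU_o(g_o).$$
By (6),
$$\Phi(t^{p,\sigma})=\text{constant}+\beta(\sigma+m_p)+o(\beta).\tag{7}$$
Given $(x,g)$, let $(\zeta,g^\circ)$ be a candidate that minimizes $\rho(x-\zeta)$. Put $e=x-\zeta$ and $u=g-g^\circ$. We show that
$$\Phi(x,g)\le\Phi(\zeta,g^\circ)-\frac{c_0\beta}{16}\,\rho(e)-\frac{\vartheta b_0}8\,\rho(u/b_0).\tag{8}$$

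First, $|D_{jj}-\beta|\le\beta/4$, so Lemma 5 gives
$$\tfrac12x^T(D-Q)x-\sum_jU_j(x_j)\le\tfrac12\operatorname{tr}D-\frac\beta8\sum_j|x_j^2-1|-\frac\beta4|(I-\Pi)x|^2\le\tfrac12\operatorname{tr}D-\frac{c_0\beta}8\rho(e).$$
The left side equals $\frac12\operatorname{tr}D$ at $x=\zeta$. The term in $K$ exceeds its value at $\zeta$ by at most $\alpha\beta\rho(e)$.

Next, put $f=W\zeta$, so that $\vartheta\le|f_o|\le\lambda+2\vartheta$. We have
$$g^TWx=g^\circ\cdot f+u\cdot f+(W^Tg^\circ)\cdot e+u^TWe.$$
For each $o$,
$$u_of_o-U_o(g_o)\le-\frac\vartheta4\big(|u_o|+u_o^2/b_0\big).$$
There are three cases to check.

- If $u_o$ has the sign of $f_o$, then $U_o=2\lambda|u_o|+\lambda u_o^2/b_0$, which suffices.
- If the signs differ and $|u_o|\le3b_0$, then $u_of_o\le-\vartheta|u_o|$ suffices.
- If the signs differ and $|u_o|>3b_0$, we also have $U_o\ge\lambda u_o^2/(3b_0)$.

Finally, $|(W^Tg^\circ)\cdot e|\le o(\beta)|e|_1$, and
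$$u^TWe\le\frac{\vartheta}{8b_0}|u|^2+\frac{2b_0}{\vartheta}\|W\|^2|e|^2=\frac{\vartheta}{8b_0}|u|^2+o(\beta)|e|^2.$$
For small $\alpha$, these estimates add up to (8).

*Verification of (C2).* Fix a message $i$ and a point $t$ with coordinate $i$ missing. Choose a candidate $t^\circ$ that minimizes $\rho(x-\zeta)$ on the available coordinates, and fill in $t_i=t_i^\circ$. The same candidate is a minimizer for the completed point, and
$$\Phi_{i,c}(t)=\Phi(t)-t_i^\circ L_i(t)+cL_i(t)^2.$$

Put $\Delta=L_i(t)-L_i(t^\circ)$. For a forward message, $\Delta=(We)_o$. The last two terms differ from their values at $t^\circ$ by at most
$$C\beta(|\Delta|+\Delta^2)=o(\beta)\rho(e).$$
For a backward message, $\Delta=(Fe+W^Tu)_j$, and they differ by at most
$$C\big(|\Delta|+\Delta^2/\beta\big)\le C\sqrt\alpha\,\beta\rho(e)+O(b_0/N)\,\rho(u/b_0).$$
Since $\alpha$ is small and $1/N=o(\vartheta)$, (8) gives in both cases
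$$\Phi_{i,c}(t)\le\Phi_{i,c}(t^\circ)-\frac{c_0\beta}{32}\rho(e)-\frac{\vartheta b_0}{16}\rho(u/b_0).\tag{9}$$

It remains to compare the candidates, using (7).

For a forward message $o$, the two extra terms equal $25c-\beta+o(\beta)$ when $p=p(o)$, and $o(\beta)$ otherwise. Here $25c-\beta\ge21\beta/4$, while group sizes differ by at most $4$. So $\pm t^{p(o),+}$ beat every other candidate by at least $\beta$.

For a backward message, $t_i^\circ L_i(t^\circ)=\beta+O(\alpha\beta)$ at every candidate. The extra terms therefore vary by $O(\alpha\beta)$, and $\pm t^{1,+}$ beat every other candidate by at least $\beta$.

There are finitely many candidates, so these gaps and (9) give (C2).

*Conclusion.* Initialize with
$$q_1^{(0)}=q_1^*,\qquad q_2^{(0)}\propto q_2^*\prod_j\cosh(A_0b_jz_j).$$
The sequence $q_2^{(0)},q_1^{(1)},q_2^{(2)},\dots$ does not depend on $q_1^{(0)}$, so Lemma 4 applies to it. The other sequence stays at the fixed point.

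Each output marginal of $z$ is therefore $N(0,1)$ convolved with an even mixing law, and so the output has mean $\mu$. Backward intervals contain $0$, so Lemma 4 shows that the backward mixing laws have variance of order $\lambda^{2k}$. The forward laws have variance at most of this order, since tilting by $e^{ch^2}$ with $c\ge0$ cannot decrease a second moment. For general $n$, take $6N\le n<12N$ and add unobserved coordinates.

*Openness.* Let $n=6N$. The matrices $J_a$ are positive definite, and the $X_a$ depend continuously on them. Under a small perturbation, keep the intervals and the signs of the targets. The spectrum of $B$ remains symmetric about zero, and its simple dominant eigenvalues $\pm\lambda$ and positive eigenvector $b$ move continuously. So (C1) persists.

In the variables $t_j/b_j$, the function $\Phi_{i,c}$ changes by a continuous, even, piecewise quadratic function with small coefficients. The increment of this change from the target is at most a small multiple of $d+d^2$. So (C2) persists as well. ∎

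## 4 The Case of One Unknown Sign

Non-Gaussian messages need not be supplied from outside. We now let one scalar observation in channel 2 take the form
$$y_*=\pm\sqrt r\,x_*+\text{standard Gaussian noise},$$
where the sign is uniform and unobserved. The posterior is then a mixture of two Gaussians, and the TDA is still defined by (1).

**Theorem 3** *For every $s>0$, there is such a model, with signal-to-noise ratio at most $s$ given the sign, that has the following property. Start the TDA from $q_1^{(0)}=q_2^{(0)}=p_0$. Suppose that $|y_*|$ exceeds a certain locally bounded function of the other observations. Then, for some $c>0$ and along an arithmetic progression of iterations $k$, the output probability of $|x_j|\ge e^{ck}$ tends to one for a fixed coordinate $j$.*

Since the observations are arbitrary, we can no longer rely on even mixing laws. We use a different model, which restores the symmetry by itself.

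### 4.1 The Model

*The core.* Take three layers $0,1,2$ of $N=24\cdot2^l$ coordinates each. Let $W$ now be the Kronecker product of a Hadamard matrix of order $N/2$ with $\left(\begin{smallmatrix}1&-1\\1&-1\end{smallmatrix}\right)$. It has entries $\pm1$ and norm $\sqrt{2N}$, and it satisfies $W^2=0$. For a small $\epsilon$, put $\beta=\epsilon/\sqrt{2N}$.

Let $X_1$ have block $\beta W$ from layer 0 to layer 1, and let $X_2$ have block $\beta W$ from layer 1 to layer 2. Include the transposed blocks. Split layers 0 and 2 into triples. Join distinct members of a triple by $\epsilon/2$, in $X_2$ on layer 0 and in $X_1$ on layer 2. Then $\|X_a\|=\epsilon$, and Lemma 1(b) gives block diagonal, positive definite matrices $J_a$ of norm $O(\epsilon)$.

Let $(a,l)$ denote the messages of $q_a$ on layer $l$. At the fixed point, the forms $L_i$ carry these six classes around the cycle
$$(2,0)\to(1,1)\to(2,2)\to(1,2)\to(2,1)\to(1,0)\to(2,0).\tag{10}$$
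The absolute row sums are $\beta N,\beta N,\epsilon,\beta N,\beta N,\epsilon$. Choose $N$ so that $G=\epsilon\beta^2N^2=\epsilon^3N/2>1$.

*A single pulse.* Add coordinates $x_*,x_\circ,\omega_1,\dots,\omega_T$, with $T$ even, and let $r>0$ be small. Channel 1 observes $x_\circ$ with precision $r$. In addition to $y_*$, channel 2 observes $(x_*,x_\circ,\omega_1)$ with precision matrix
$$r\begin{pmatrix}3&1&\gamma\\1&3&1\\\gamma&1&3\end{pmatrix},\qquad\gamma=\frac r{1+4r}.$$
Once $x_\circ$ is integrated out, the precision entry between $x_*$ and $\omega_1$ is $r\gamma-r^2/(1+3r)\ne0$ in the first iteration. In every later iteration it is $r\gamma-r^2/(1+4r)=0$. Thus $y_*$ affects the message from this block to $\omega_1$ exactly once.

For $t<T$, observe $\omega_t+\omega_{t+1}$ with precision $r$, in channel 1 if $t$ is odd and in channel 2 if $t$ is even. In channel 2, also observe $\omega_T+S$ with a small precision $\kappa$, where $S$ is the sum of the coordinates in layer 0.

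The messages travelling along this chain toward the core do not depend on the core. In the update from iteration $k$, the chain therefore multiplies the core's second likelihood by a prescribed function of $S$. This function is Gaussian with precision at most $\kappa$, except that at $k=T$ it has an extra factor
$$\cosh\big(y_*(\gamma_1S+\gamma_2)\big).\tag{11}$$
Here $\gamma_1\ne0$ is a constant, and $\gamma_2$ is affine in the other observations. For $k>T$, the function does not depend on $k$.

Subtract this final precision from the core's own second channel, which is possible for small $\kappa$. After iteration $T$, the core then runs exactly the TDA for $(J_1,J_2)$. Taking $\epsilon,r,\kappa$ small gives the required signal-to-noise ratio.

### 4.2 Proof of Theorem 3

Constants implicit in $O(\cdot)$ depend only on the core. We choose a small $\tau$ and then a much smaller $\eta$.

*A reference run.* Keep the other observations and set $y_*=0$. This run is Gaussian, and we define mixing laws relative to its messages. Lemma 3 applies, with $(c,P)$ taken from this run.

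Let $\eta_k$ bound the distance of its matrices $P$ from $I+X_a$, and of its output variances from $1$, at iteration $k$. Precisions converge geometrically and do not depend on the observations. By taking $T$ large and then $\kappa$ small, we obtain $\sum_{k\ge T}\eta_k\le\eta$.

The means $c$ are affine in the observations, and they converge by Theorem 1(b). They are therefore bounded in $k$, locally uniformly in the observations. We take $|y_*|$ so large that their contributions are absorbed in the errors below.

By (11), at iteration $T+1$ each law in class $(2,0)$ has two atoms $\pm(1+O(\eta))A_0$, where $A_0$ is a fixed multiple of $|y_*|$. The logarithm of the ratio of their weights is at most linear in $A_0$. All other mixing laws in the core are concentrated at zero.

*Supports.* Put $k_t=T+1+3t$ and $A_t=A_0G^t$. At iteration $k_t$, call class $(2,0)$ *active* if $t$ is even, and class $(1,2)$ active if $t$ is odd. Then active laws are supported in $|h|\le(1+O(\eta))A_t$, and the others in $|h|\le O(\eta)A_t$.

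To see this, note that the support radii are bounded by a linear recursion whose matrices are within $O(\eta_k)$ of the nonnegative matrix associated with (10). Divided by $G^{1/3}$, that matrix has norm one in a weighted maximum norm. The perturbations therefore change its normalized powers by at most $e^{O(\eta)}-1$.

*Induction hypothesis.* We show that there are numbers $d_t\le1/10$ such that, for every active law and both signs $\sigma$,
$$\text{the mean of }\sigma h\text{ under the tilt }e^{\sigma\tau A_th}\text{ is at least }(1-d_t)A_t.\tag{12}$$
For large $A_0$, this holds at $t=0$ with $d_0=O(\eta)$.

Assume (12), and write $A=A_t$ and $\bar A=\beta^2N^2A$, so that $A_{t+1}=\epsilon\bar A$. Apply Lemma 3 three times, keeping only parents in the same block of $J_a$. This expresses a new active law through independent leaves drawn from the laws at iteration $k_t$. Exactly $2N^2$ leaves are active. They form two sums $H_1,H_2$, each of the form $\beta^2\sum_l\sigma_lh_l$ with $N^2$ terms and signs $\sigma_l$.

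Put $H=(H_1+H_2)/2$ and $\bar\eta_t=\sum_{k_t\le k<k_{t+1}}\eta_k$. The new variable is
$$h=\epsilon H+O(\bar\eta_tA),$$
and the leaves are tilted by $\exp(\epsilon H_1H_2/2+\varphi)$. Each quadratic term of $\varphi$ has a coefficient $O(\eta)$ or involves an inactive leaf. Hence $\varphi=O(\eta A^2)$, and its derivatives in the active leaves are $O(\eta A)$.

*Symmetry and order.* Since $W^2=0$, each leaf law occurs in $H_1$ equally often with each sign, and likewise in $H_2$. So $H$ is symmetric under the law $Q_0$ in which the leaves are tilted by $e^{\epsilon H_1H_2/2}$ alone.

Change measure by tilting each active leaf by $e^{\sigma_l\tau Ah_l}$. Jensen's inequality and (12) then show that the normalizing constant of $Q_0$ is at least $\exp(0.4\epsilon\bar A^2-O(\tau A^2))$. When $|H|<3\bar A/4$, we have $H_1H_2\le9\bar A^2/16$. For small $\tau$, it follows that
$$Q_0\big(|H|<3\bar A/4\big)\le e^{-\epsilon\bar A^2/10}.\tag{13}$$

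*The induction step.* Let $Q$ be the law of the leaves with the additional tilt $e^{\tau A_{t+1}h}$; the opposite sign is handled in the same way. Then $Q$ is $Q_0$ tilted by $\exp(\tau\epsilon^2\bar AH+O(\eta A^2))$. By (13), the event $|H|<3\bar A/4$ remains exponentially unlikely. By symmetry under $Q_0$,
$$Q(H\le-3\bar A/4)\le\exp\big(-\tfrac32\tau\epsilon^2\bar A^2+O(\eta A^2)\big).$$
Thus $H\ge3\bar A/4$, and consequently $H_1,H_2\ge\bar A/3$, except with probability $2e^{-c_1A^2}$ for some $c_1>0$.

Consider a leaf $l$ of $H_1$, and condition on all the other leaves. If $H_2\ge\bar A/3$, the exponent in $Q$ has derivative at least
$$\epsilon\beta^2\bar A/6-O(\eta A)\ge\tau A$$
in $\sigma_lh_l$. A further tilt by an increasing function cannot decrease a mean. By (12), the conditional mean of $\sigma_lh_l$ is therefore at least $(1-d_t)A$. The same argument applies to $H_2$.

Summing over the leaves gives (12) at step $t+1$, with
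$$d_{t+1}=d_t+6e^{-c_1A_t^2}+O(\bar\eta_t).$$
These increments have a small sum, so $d_t\le1/10$ for all $t$.

*The output.* At iteration $k_{t+1}$, consider a coordinate carrying an active message. Its other message has a mixing variable of size $O(\eta A)$. Its output marginal is therefore a mixture of Gaussians with bounded variances and means $h+O(\eta A)$, and the weights differ from those under $Q_0$ by factors $e^{O(\eta A^2)}$. By (13), the output probability of $|z_j|\ge A_{t+1}/2$ tends to one. Restricting to even values of $t+1$ fixes the layer and completes the proof. ∎

## 5 Discussion

Independence of the limit from the initial iterates, established in [9] for Gaussian densities, extends to log-concave densities. For arbitrary densities it can be guaranteed only up to a signal-to-noise ratio of order $n^{-1/2}$. The contrast in [9] between correct means and inaccurate variances can also be extreme: in Theorem 2, the means are exact at every iteration while the reported variances are unbounded, although every true posterior variance is at most one.

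Our results concern the worst case. We have not optimized the constant in Theorem 2, and its initial modes are widely separated and centered using the observations. The model of Theorem 3 relies on exact cancellations, and its divergence set has positive but small probability. We do not know the sharp constant in the threshold, or whether a few non-Gaussian factors can cause such divergence for typical observations.
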